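# Distillation ≈ Pointwise Early Stopping: Self-Distillation Gives Every Input Its Own Stopping Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Hou, Lu and Zhang proposed that distillation works through early stopping, and suggested that a well-designed self-distillation algorithm can do more. We identify what more it does. We train a wide two-layer ReLU network on a mixture of noisy labels and its own earlier predictions, and refresh the teacher at doubling times. The inputs lie on an arbitrary closed manifold, and the noise rate may vary arbitrarily with the input. We prove that this single run classifies every input as if training had been stopped at the time that balances bias and noise *for that input*. It needs no validation set and may be continued forever. Consequently it is consistent for every ground truth, and it attains the minimax rate, up to logarithms, for every local Hölder exponent in $(0,1]$ at once. On some datasets its error is polynomially small, while early stopping has constant error at every stopping time. A similar separation holds against rules that are linear in the labels. The main tool is a spatial decay estimate for gradient descent with the Neural Tangent Kernel.

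## 1 Introduction

In distillation, a student network learns from the outputs of a teacher [1]. The student often improves on the teacher even when the two have the same architecture [2], and the effect is pronounced when the labels are noisy.

Dong, Hou, Lu and Zhang [3] explained this by *Anisotropic Information Retrieval* (AIR). Gradient descent fits the top eigenspaces of the Neural Tangent Kernel (NTK) first, so an early-stopped teacher has learned the signal but not yet the noise. They proposed training on the target $\alpha_t y+(1-\alpha_t)h(f)$, where $f$ is the network's own output, $h$ is a label function and $\alpha_t$ decreases to zero. They proved that this recovers the true labels on clusters whose radius shrinks polynomially with the sample size. On such data, however, early stopping already classifies correctly [4]. Their suggestion that distillation extracts more than early stopping rested on a larger margin and on experiments, and they left asymmetric noise open. We therefore ask: **what does self-distillation compute that early stopping does not?**

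A stopping time acts as a bandwidth. A region with very noisy labels needs a large bandwidth, and hence a short run. A region with an intricate class boundary needs a long run. Early stopping must use one time for both. We show that **self-distillation chooses the stopping time separately for every input.** The teacher's weight $1-\alpha_t$ acts as a significance threshold: a label learned earlier survives unless the data at the current resolution contradict it by more than that amount. If the threshold grows at the rate of the noise, the network performs pointwise bandwidth selection without ever comparing checkpoints.

### 1.1 Contributions

- We give a spatial form of AIR. After $t$ steps, the network averages the labels within distance about $t^{-1/(d+1)}$, where $d$ is the intrinsic dimension (Theorem 1).
- Our main result shows that self-distillation matches the pointwise stopping oracle at all inputs at once, and keeps its answers for all later times (Theorem 2). This gives consistency and locally optimal rates under asymmetric and instance-dependent noise (Theorem 3).
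- We separate self-distillation from early stopping at the best time in hindsight. We also separate it from linear rules, a class that contains the linear distillation schemes of recent theory (Theorem 4).

## 2 What Does Early Stopping Compute?

### 2.1 Many Noise Levels, One Stopping Time

**Definition 1 (Noisy Manifold Dataset).**

- $M$ is a smooth compact $d$-dimensional submanifold, without boundary, of the unit sphere of $\mathbb R^D$, with $d\ge1$. It need not be connected. We assume $M\cap(-M)=\emptyset$, which holds whenever the inputs have a constant bias coordinate.
- The inputs $x_1,\dots,x_n$ are i.i.d. from a law $\mu$ on $M$ whose density is bounded above and away from zero.
- The ground truth $\tilde y:M\to\{\pm1\}$ and the noise rate $\rho:M\to[0,\frac12]$ are arbitrary measurable functions. The label $y_i$ is $\tilde y(x_i)$, flipped independently with probability $\rho(x_i)$.

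We write $m(x)=\mathbb E[y\mid x]=(1-2\rho(x))\tilde y(x)$, and $B(x,R)$ for the Euclidean ball intersected with $M$.

The network is $f(W,x)=v^T\mathrm{ReLU}(Wx)$ with $W\in\mathbb R^{k\times D}$. The rows of $W_0$ are $k/2$ independent standard Gaussian vectors, each used twice, with fixed output weights $1/\sqrt k$ and $-1/\sqrt k$. Thus $f(W_0,\cdot)=0$. For a target $b\in\mathbb R^n$, we run gradient descent with learning rate $1/n$ on $\frac12\sum_i(f(W,x_i)-b_i)^2$. *Plain training* uses $b=y$ throughout, and $u_t(x)$ denotes its output after $t$ steps.

Fix a smooth odd label function $h:\mathbb R\to[-1,1]$ with $h=1$ on $[\frac14,\infty)$. Constants $C,c,C_0,c_1,L$ depend only on $M$, the density bounds and $h$. We always assume that $n$ is large and that $k\ge n^{80}$, an exponent we have not optimized. Put
$$q=d+1,\qquad \tau(t)=\Lambda\sqrt{t^{d/q}/n},\qquad C_0\sqrt{\log n}\le\Lambda\le\log n .$$
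The choice $\Lambda=\log n$ requires no knowledge of $C_0$. Let $T=2^J$ be the first power of two with $\tau(T)\ge1$, and let
$$\ell_t=\min(t,T)^{-1/q}.$$
Then $\tau(t)=\Lambda(n\ell_t^d)^{-1/2}$ for $t\le T$, and $\Lambda^2/2\le n\ell_T^d\le\Lambda^2$.

### 2.2 AIR in Input Space

AIR is usually described through eigenvectors. Because a label function acts on each input separately, we need a description in terms of distances.

**Theorem 1.** *With probability at least $1-C/n$ there are weights $w_{t,i}(x)$, independent of the labels, such that for all $1\le t\le T$ and $x\in M$,*
$$\Big|u_t(x)-\sum_iw_{t,i}(x)y_i\Big|\le n^{-10},\qquad \Big|\sum_iw_{t,i}(x)-1\Big|\le \frac C{\sqrt t},$$
$$\sum_i\Big(1+\frac{|x-x_i|}{\ell_t}\Big)^{2q}w_{t,i}(x)^2\le\frac C{n\ell_t^d}.$$

So $u_t(x)$ is a signed average of about $n\ell_t^d$ nearby labels, and $\tau(t)$ is a confidence width for that average. No smoothness of the density is needed.

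## 3 Noisy Label Refinery

### 3.1 Related Works

Much of the theory of self-distillation concerns schemes that are linear in the labels and act as spectral filters [5, 6, 7]. Lecoiu, Mukherjee and Sur [8] showed that repeated self-distillation is optimal among such filters in high-dimensional linear regression. Das et al. [9] and Javanmard et al. [10] proved gains from nonlinear retraining of linear classifiers on Gaussian data. Nonparametric rates for wide networks, such as those of [11], rely on one global stopping time.

Pointwise bandwidth selection goes back to Lepski's method [12]. The rule closest to our mechanism is the adaptive nearest neighbor classifier of Balsubramani, Dasgupta, Freund and Moran [13], which predicts from the smallest ball whose label average is significant. Theorem 3 is modeled on their pointwise bounds, which allow more general input distributions. Banerjee and Sarkar [14] make neural networks locally adaptive by applying Lepski's rule to a neighborhood size. These methods run an explicit test at each query. We show that self-distillation obtains the same effect inside one training run and stores the result in one network.

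Theorem 1 belongs to the tradition of equivalent kernels and localized kernel interpolation [15, 16]. Its proof combines the commutator method of Beals [17] with contour integrals, which were used for spectral algorithms in [18]. Teaching from earlier snapshots of one run is due to [19].

### 3.2 The Self-distillation Algorithm

> **Algorithm 1 (Self-Distillation with Doubling Epochs).** Start from $W_0$. For $j=0,1,\dots,J$:
>
> 1. Set $\tau_j=\min\{1,\tau(2^j)\}$ and $\alpha_j=1-\tau_j$.
> 2. With the current weights $W$, set the targets $b_j(i)=\alpha_jy_i+(1-\alpha_j)\,h\big(f(W,x_i)/\tau_j\big)$.
> 3. If $j<J$, take $2^j$ gradient steps on $b_j$. If $j=J$, train on $b_J$ indefinitely.

This is the algorithm of [3] with the teacher refreshed $O(\log n)$ times instead of at every step, and with a temperature in the label function. The schedule depends only on $n$ and $d$. We write $f_t$ for the network after $t$ steps in total.

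Here is the heuristic. Suppose the teacher's label is $+1$ around $x$. At the end of epoch $j$, the output is roughly $\alpha_ju_{2^j}(x)+\tau_j$. Noise in $u_{2^j}(x)$ is too small to change its sign. A real feature of the opposite class, once resolved, does change it.

### 3.3 Theoretical Foundation of Self-Distillation

**Definition 2.** Plain training *settles on* a value $a\in[-1,1]$ at $x$ if there is a time $1\le t_x\le T$ such that $L\,\tau(t_x)\le|a|$ and
$$|u_t(x')-a|\le\frac{|a|+\tau(t)}{32}\qquad\text{for all }t_x\le t\le T,\ \ x'\in B(x,L\ell_t).$$

This is the usual oracle condition in bandwidth selection. At time $t_x$, both the bias and the noise near $x$ are small compared with the signal. Afterwards the bias stays small, while the noise may grow until it overwhelms the signal. The time $t_x$ is unknown and may vary arbitrarily with $x$.

**Theorem 2.** *There is a constant $L$ such that, with probability at least $1-C/n$ over the inputs and the initialization, the following holds for every label vector and every $x\in M$. If plain training settles on $a$ at $x$, then*
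$$|f_t(x)-\operatorname{sgn}a|\le\tfrac12\qquad\text{for all }t\ge2LT .$$
*If $x$ is a training input, then also $\lim_{t\to\infty}f_t(x)=\operatorname{sgn}a$.*

The margin and the exact convergence obtained in [3] therefore hold on general data, wherever plain training settles. The margin also extends to test points.

### 3.4 Recovering the Ground Truth

**Definition 3.** The *local radius* $r(x)$ is the largest $r\in(0,1]$ such that
$$\Big(R^{-d}\int_{B(x,R)}|m-m(x)|^2\,d\mu\Big)^{1/2}\le c_1|m(x)|\Big(1+\frac Rr\Big)\qquad\text{for all }R>0,$$
where $c_1$ is a small constant. If there is no such $r$, then $r(x)=0$.

**Theorem 3.** *With probability at least $1-C/n$, the conclusions of Theorem 2 hold with $\operatorname{sgn}a=\tilde y(x)$ at every $x$ satisfying*
$$n\,r(x)^d\,(1-2\rho(x))^2\ge C\Lambda^2. \tag{1}$$
*In particular, uniformly over $t\ge2LT$:*

*(a) For every fixed $\tilde y$ and $\rho$, the $\mu$-measure of the misclassified points in $\{\rho<\frac12\}$ tends to zero in probability.*

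*(b) Let $E\subset M$, $\beta\in(0,1]$ and $\gamma\ge0$. Suppose $|m(x')-m(x)|\le H|x'-x|^\beta$ for all $x\in E$ and $x'\in M$, and $\mu(E\cap\{0<|m|\le\epsilon\})\le H\epsilon^\gamma$ for all $\epsilon>0$. Then the excess risk on $E$ satisfies*
$$\int_E|m|\,\mathbf 1\{\tilde yf_t\le0\}\,d\mu\le C_{\beta,\gamma,H}\,(\Lambda^2/n)^{\beta(1+\gamma)/(2\beta+d)} .$$
*This holds for all such $(E,\beta,\gamma,H)$ simultaneously.*

The exponent in (b) is the minimax exponent of Audibert and Tsybakov [20].

Condition (1) is optimal up to the factor $\Lambda^2$. For $a\le\frac12$, consider the two models $m_\pm(x')=\pm a(1-|x'-x|/r)_+$. Both have $r(x)\ge cr$, and the Kullback–Leibler divergence between their samples is at most $Cnr^da^2$. When this is small, no method can determine $\tilde y(x)$.

### 3.5 Distillation > Early Stopping

Let $\operatorname{err}(g)=\mu\{\tilde yg\le0\}$. A *linear rule* is a predictor $\sum_iw_i(x)y_i$ whose weights depend only on $x$ and the training inputs. Examples are kernel ridge regression, kernel gradient descent and any number of rounds of linear self-distillation, with any kernel and fixed hyperparameters.

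**Theorem 4.** *Fix $M$ and $\mu$. There is $c>0$ such that the following hold for all large $n$.*

*(a) There is a label model $(\tilde y,\rho)$ for which, with probability at least $1-C/n$,*
$$\sup_{t\ge2LT}\operatorname{err}(f_t)\le n^{-c}\qquad\text{and}\qquad\inf_{t\ge0}\operatorname{err}(u_t)\ge c .$$

*(b) There is a distribution over label models, each satisfying the first bound in (a), with the following property. Take any list of at most $\exp(n^c)$ linear rules, and choose one using the training inputs and full knowledge of $\rho$. Its expected error is at least $c$.*

In (a), the stopping time may depend on the labels and on the test error itself.

## 4 Conclusion and Discussion

A nonlinear label function lets a network keep a decision made at a coarse resolution while it continues to learn elsewhere. When the teacher's weight follows the noise level, this amounts to stopping each input at its own time, and no single stopping time achieves the same accuracy.

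Our results concern the kernel regime in fixed intrinsic dimension, and the rates cover smoothness up to one. The proof uses the length of the epochs to keep the effect of a label change local. It does not cover refreshing the teacher at every step, and that case remains open.

## A Proof Details

### A.1 Neural Network Properties

The NTK is
$$K(x,x')=\frac{(x\cdot x')(\pi-\arccos(x\cdot x'))}{2\pi}.$$
We also write $K$ for its integral operator with respect to the volume of $M$, and $\langle\cdot,\cdot\rangle$ for the corresponding pairing.

We use three standard facts about pseudodifferential operators on closed manifolds [21]. An operator of order $p$ maps $H^s$ to $H^{s-p}$. Its commutator with a smooth function has order $p-1$. If it is elliptic, self-adjoint and injective, its inverse is elliptic of order $-p$.

**Lemma 1.** *The operator $A=K^{-1}$ is a positive elliptic pseudodifferential operator of order $q$. Hence the reproducing kernel Hilbert space of $K$ is $H^{q/2}$, with squared norm $\langle g,Ag\rangle\asymp\|g\|_{H^{q/2}}^2$.*

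*Proof.* On $M\times M$ we have $|x-x'|<2$ and $\arccos(x\cdot x')=2\arcsin(|x-x'|/2)$. Therefore $K=K_0-|x-x'|K_1$, where $K_0,K_1$ are smooth and $K_1=1/(2\pi)$ on the diagonal.

In local coordinates $u,u'$, we have $|x-x'|^2=z^TQz$, where $z=u-u'$ and $Q(u,u')$ is smooth and positive definite near the diagonal. Away from $\xi=0$, the Fourier transform of $-(z^TQz)^{1/2}$ in $z$ is a positive multiple of $(\xi^TQ^{-1}\xi)^{-q/2}$. The low frequencies contribute a smooth kernel. So $K$ is elliptic of order $-q$.

As a power series in $x\cdot x'$, the kernel has nonnegative coefficients, and those of degrees $2,4,\dots$ are positive. Thus $K\ge0$, and $\langle g,Kg\rangle=0$ forces $g$ to be orthogonal to all even polynomials. These separate the points of $M$, so $g=0$ by the Stone–Weierstrass theorem. ∎

For $0<\ell\le1$ put
$$\|g\|_\ell^2=\|g\|_{L^2(\mu)}^2+\ell^q\langle \bar g,Ag\rangle .$$
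The following Sobolev estimates [21] are uniform in $\ell$.

- **(S1)** $\ell^s\|g\|_{H^s}\le C\|g\|_\ell$ for $0\le s\le q/2$, and $\|g\|_\infty\le C\ell^{-d/2}\|g\|_\ell$.
- **(S2)** If $|\nabla^j\chi|\le\ell^{-j}$ for $0\le j\le q$, then $\|\chi g\|_\ell\le C\|g\|_\ell$. This follows from the Leibniz rule and interpolation between orders $0$ and $q$.
- **(S3)** For real $g$, $\|h(g)\|_\ell\le C'\|g\|_\ell$, where $C'$ depends on a bound for $\|g\|_\infty$. This is Moser's inequality, and it uses $h(0)=0$.

Let $\mu_n$ be the empirical measure of the inputs and $\|\cdot\|_n$ its $L^2$ norm. Write $\mu_nb=\frac1n\sum_ib_i\delta_{x_i}$ and $K_n=(K(x_i,x_j)/n)_{i,j}$. A function on $M$ is identified with its sample values where needed.

**Lemma 2.** *With probability at least $1-C/n$:*

*(a) For all $x\in M$, $R\ge\ell_T$ and $a\in[-1,1]$, we have $\mu_n(B(x,R))\le CR^d$ and*
$$\int_{B(x,R)}(m-a)^2d\mu_n\le2\int_{B(x,5R)}(m-a)^2d\mu+\frac{C\log n}n .$$

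*(b) For all $g\in H^{q/2}$, $\big|\|g\|_n^2-\|g\|^2_{L^2(\mu)}\big|\le\frac12\|g\|_{\ell_T}^2$.*

*(c) The spectrum of $K_n$ lies in $[cn^{-1-3/d},\frac12]$.*

*Proof.* For (a), apply Bernstein's inequality with a union bound over an $\ell_T$-net of centers, dyadic radii and $a\in n^{-1}\mathbb Z$. Recall that $n\ell_T^d\ge\Lambda^2/2\ge\log n$.

For (b), let $\xi_x$ represent evaluation at $x$ in the Hilbert norm $\|\cdot\|_{\ell_T}$. By (S1), $\|\xi_x\|^2\le Cn/\Lambda^2$. The operator $\mathbb E\,\xi_x\otimes\xi_x$ has norm in $[c,1]$, as testing on constants shows, and trace at most $Cn$. By the intrinsic-dimension Bernstein inequality [22], its empirical version deviates by more than $\frac12$ with probability at most $Cne^{-c\Lambda^2}$.

For (c), the upper bound follows from $K(x,x)=\frac12$. With probability $1-C/n$, the inputs are $\delta$-separated for $\delta=n^{-3/d}$. Interpolate a vector $b$ by disjoint bumps of radius $\delta/3$. The resulting function has squared $L^2$ norm at most $C\delta^d|b|^2$ and squared $H^q$ norm at most $C\delta^{d-2q}|b|^2$. Its squared $H^{q/2}$ norm is thus at most $C|b|^2/\delta$. Since $b^T(nK_n)^{-1}b$ is the least squared kernel norm of an interpolant, the lower bound follows. ∎

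We work on this event from now on. Define $S_0=0$ and
$$S_t=K\mu_n\sum_{s<t}(I-K_n)^s .$$
This operator maps a target vector to the function obtained by $t$ steps of kernel gradient descent. By Lemma 2(c), $\|S_tb\|_\infty\le Cn^4\|b\|_\infty$. The next lemma follows the argument of [23].

**Lemma 3.** *With probability at least $1-1/n$ over $W_0$, the following holds for every sequence of targets $b^{(t)}\in[-1,1]^n$ that changes at most $n$ times. The training residual tends to zero, and*
$$\sup_t\Big\|f(W_t,\cdot)-\sum_{s<t}(S_{t-s}-S_{t-s-1})b^{(s)}\Big\|_\infty\le n^{-10}.$$

*Proof.* Put $\zeta=k^{-1/4}\le n^{-20}$. By the Vapnik–Chervonenkis inequality, two statements hold for all $x,x'$. The fraction of initial rows $w$ active at both points is within $\zeta$ of its mean. The fraction with $|w\cdot x|\le\zeta$ is at most $2\zeta$.

Let $e_t$ be the residual vector. While every row stays within $\zeta$ of its initial value, integrating the gradient along a step gives
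$$f(W_{t+1},x)=f(W_t,x)-\frac1n\sum_i\hat K_t(x,x_i)e_t(i),\qquad|\hat K_t-K|\le C\zeta .$$
Each step then multiplies $\|e_t\|_n$ by at most $1-cn^{-4}$, and each change of target adds at most $2$. So $\sum_t\|e_t\|_n\le Cn^5$. A row moves by at most $k^{-1/2}\sum_t\|e_t\|_n<\zeta$, which closes the induction.

The outputs therefore obey the kernel recursion with additive errors whose sup norms sum to at most $C\zeta n^5$. After $s$ more steps, an error $g$ becomes $g-S_sg$. The total error is at most $C\zeta n^9\le n^{-10}$. ∎

### A.2 Proof of Theorem 1

We first localize kernel ridge regression with a complex penalty, and then pass to gradient descent by a contour integral. The key observation is that $\mu_n$ commutes with multiplication, so the irregular positions of the inputs never enter a commutator.

For $R\ge\ell_T$ define the local norm
$$\|b\|_{x,R}^2=R^{-d}\int b(x')^2\,(1+|x'-x|/R)^{-2q}\,d\mu_n(x').$$
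Summing Lemma 2(a) over dyadic annuli gives
$$\|b\|_{x,R}\le C\|b\|_\infty,\qquad \|b\|_{x,R}\le C(R/R')^{d/2+1}\|b\|_\infty\ \text{ if }b=0\text{ on }B(x,R'). \tag{2}$$
With $x$ fixed, let $\chi_R(x')=\chi((x'-x)/R)$. Here $\chi:\mathbb R^D\to[0,1]$ is smooth, equals $1$ on the unit ball, and is supported in the ball of radius $2$.

Call $z\in\mathbb C$ *admissible* if $|z|=1$, or if $0<|z|<1$ and $|\arg z|\ge\pi/4$. For such $z$ put
$$\ell(z)=\max(|z|,1/T)^{1/q},\qquad N=\ell(z)^q/|z|\ge1,\qquad\mathcal R_z=K\mu_n(K_n-z)^{-1}.$$

**Lemma 4.** *Let $z$ be admissible, $\ell=\ell(z)$ and $x\in M$.*

*(a) For $R\ge\ell$, $\|\chi_R\mathcal R_zb\|_\ell\le C\sqrt N R^{d/2}\|b\|_{x,R}$. In particular, $|\mathcal R_zb(x)|\le C\sqrt N\|b\|_{x,\ell}$.*

*(b) For smooth $g$, $\|g-\mathcal R_zg\|_\infty\le C\ell^{d/2+1}\|Ag\|_{L^2}$.*

*(c) Let $L\ge8$. If $\Phi\in H^{q/2}$ vanishes on $B(x,L\ell/2)$ and $\|\chi_R\Phi\|_\ell\le R^{d/2}$ for all $R\ge\ell$, then $|\mathcal R_z\Phi(x)|\le C/L$.*

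*Proof.* Let $\mathcal H$ be the complex space $H^{q/2}$ with squared norm $N\|g\|_n^2+\ell^q\langle\bar g,Ag\rangle$. By Lemma 2(b), $\|g\|_\ell\le C\|g\|_{\mathcal H}$. Consider
$$P=N(\mu_n-zA):\mathcal H\to\mathcal H^*.$$

For $\lambda,\lambda'\ge0$ and $\pi/4\le|\theta|\le\pi$, we have $|\lambda-e^{i\theta}\lambda'|\ge\sin(\pi/8)(\lambda+\lambda')$. When $|z|=1$ we use instead $\|g\|_n^2\le\frac12\langle\bar g,Ag\rangle$. In both cases $|\langle\bar g,Pg\rangle|\ge\frac13\|g\|_{\mathcal H}^2$. By the Lax–Milgram theorem, $G=P^{-1}$ has norm at most $3$. Since $AK=I$,
$$\mathcal R_z=NG\mu_n,\qquad I-\mathcal R_z=-NzGA .$$
Part (b) follows from $N|z|=\ell^q$, the bound $\|Ag\|_{\mathcal H^*}\le C\|Ag\|_{L^2}$, and (S1).

Let $\varphi$ be one of the $D$ coordinate functions, and write $\operatorname{ad}U=\varphi U-U\varphi$. For $0\le p\le q$, the operator $\operatorname{ad}^pA$ has order $q-p$. So (S1) gives
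$$\ell^q|\langle g',(\operatorname{ad}^pA)g\rangle|\le C\ell^q\|g\|_{H^{(q-p)/2}}\|g'\|_{H^{(q-p)/2}}\le C\ell^p\|g\|_\ell\|g'\|_\ell .$$
Since $\operatorname{ad}\mu_n=0$, we obtain $\|\operatorname{ad}^pP\|\le C\ell^p$. Iterating $\operatorname{ad}G=-G(\operatorname{ad}P)G$ yields $\|\operatorname{ad}^pG\|\le C\ell^p$. Also $\|N\mu_nb\|_{\mathcal H^*}\le\sqrt N\|b\|_n$. Therefore, for $0\le p\le q$,
$$\|(\operatorname{ad}^p\mathcal R_z)b\|_\ell\le C\sqrt N\ell^p\|b\|_n,\qquad\|(\operatorname{ad}^p(I-\mathcal R_z))g\|_\ell\le C\ell^p\|g\|_\ell . \tag{3}$$
The second bound does not involve $N$.

For $1\le l\le D$ let $\psi_l=(\varphi_l-\varphi_l(x))/R$. Put $\theta_0=(1+\sum_l\psi_l^{2q})^{-1}$ and $\theta_l=\psi_l^q\theta_0$. Then
$$1=\theta_0+\sum_{l\ge1}\psi_l^q\theta_l,\qquad U\psi_l^q=\sum_{p=0}^q\binom qp(-R)^{-p}\psi_l^{q-p}\operatorname{ad}_l^pU, \tag{4}$$
and every $|\theta_l|$ is at most $C(1+|\cdot-x|/R)^{-q}$. The functions $\chi_R\psi_l^{q-p}$ are bounded multipliers by (S2). With $U=\mathcal R_z$, (3) and (4) give
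$$\|\chi_R\mathcal R_zb\|_\ell\le C\sqrt N\sum_{l\ge0}\|\theta_lb\|_n .$$
This proves (a). The pointwise bound is the case $R=\ell$ combined with (S1).

For (c), take $R=\ell$ and $U=I-\mathcal R_z$. Since $\Phi(x)=0$, the same argument gives
$$|\mathcal R_z\Phi(x)|=|U\Phi(x)|\le C\ell^{-d/2}\sum_{l\ge0}\|\theta_l\Phi\|_\ell .$$
Write
$$\theta_l\Phi=\sum_{i:\,2^i\ge L/4}(\chi_{2^i\ell}-\chi_{2^{i-1}\ell})\,\theta_l\cdot\chi_{2^{i+1}\ell}\Phi .$$
By (S2), the $i$th term has norm at most $C2^{-iq}(2^i\ell)^{d/2}$. The sum is at most $C\ell^{d/2}/L$. ∎

Let $\Gamma_t$ be the positively oriented boundary of
$$\{|z|\le1/t\}\cup\{|z|\le1,\ |\arg z|\le\pi/4\}.$$
Its points are admissible, and it encloses $0$ and the spectrum of $K_n$. The residue theorem gives
$$S_t=\frac1{2\pi i}\oint_{\Gamma_t}(1-z)^t\mathcal R_z\frac{dz}z,\qquad S_{t+1}-S_t=-\frac1{2\pi i}\oint_{\Gamma_t}(1-z)^t\mathcal R_z\,dz . \tag{5}$$
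On the rays and the outer arc, $|1-z|^2\le1-(\sqrt2-1)|z|$. On the inner arc, $|1-z|^t\le e$. Thus on $\Gamma_t$, for each fixed $p\ge0$,
$$|1-z|^t\le Ce^{-t|z|/5},\qquad\oint_{\Gamma_t}(t|z|)^pe^{-t|z|/5}\frac{|dz|}{|z|}\le C_p . \tag{6}$$

**Lemma 5.** *For all $t\ge1$, $x\in M$, vectors $b$ and smooth $g$,*
$$|S_tb(x)|+t\,|(S_{t+1}-S_t)b(x)|\le C\max(1,t/T)^{1/2}\,\|b\|_{x,\ell_t}, \tag{7}$$
$$\|S_tg-g\|_\infty\le C\ell_t^{d/2+1}\|Ag\|_{L^2}. \tag{8}$$

*Proof.* On $\Gamma_t$ we have $N\le\max(1,t/T)$ and $\ell_t\le\ell(z)\le(t|z|)^{1/q}\ell_t$. Hence $\|b\|_{x,\ell(z)}\le t|z|\,\|b\|_{x,\ell_t}$. Insert Lemma 4(a) and (b) into (5), and use (6). For (8), use also $\frac1{2\pi i}\oint(1-z)^t\,dz/z=1$. ∎

In particular,
$$\|S_t1-1\|_\infty\le C\min(t,T)^{-1/2}. \tag{9}$$
Define the weights by $S_tb(x)=\sum_iw_{t,i}(x)b_i$. The three claims of Theorem 1 are Lemma 3, (9), and the dual form of (7). ∎

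### A.3 Proof of Theorem 2

The proof has two stages. First we show that the teacher acquires the label $\operatorname{sgn}a$ near $x$ and keeps it on a shrinking sequence of balls. Then we show that unlimited training on the final labels preserves the prediction. Since $h$ is odd, the two signs are treated alike, and we take $a>0$. The constants $C$ in this section do not depend on $L$.

#### A.3.1 The First Stage: Keeping the Label

Let $F_j=f_{2^j-1}$ be the teacher of epoch $j$, and let $h_j=h(F_j/\tau_j)$. Put
$$\lambda_j=\ell_{2^j},\qquad B_j=B(x,L\lambda_j/2),\qquad\gamma_j=\max(a,\tau_j).$$
Let $j_0$ be the least integer with $2^{j_0}\ge t_x$. Since $\tau(2t)\le\sqrt2\,\tau(t)$, we have $\tau_{j_0}\le2a/L$ and $j_0<J$. We claim that
$$F_{j+1}\ge\gamma_j/2\quad\text{on }B_j,\qquad j_0\le j<J. \tag{10}$$
As $\gamma_j/2\ge\tau_{j+1}/4$, this implies $h_{j+1}=1$ on $B_j$.

Fix such a $j$ and a point $x'\in B_j$. Put $s_i=2^{j+1}-2^i$ and $V_i=S_{s_i}-S_{s_{i+1}}$. By Lemma 3, up to an error $n^{-10}$,
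$$F_{j+1}=\sum_{i\le j}V_ib_i=\sum_{i\le j}\alpha_iV_iy+\sum_{i\le j}\tau_iV_i1+\sum_{i\le j}\tau_iV_i(h_i-1).$$
For $i\le j$, the times $s_i$ all lie in $[2^j,2^{j+1})$. So all three sums act at the single scale $\lambda_j$. We estimate them at $x'$.

*First sum.* Summation by parts turns it into
$$\alpha_0S_{s_0}y+\sum_{i=1}^j(\alpha_i-\alpha_{i-1})S_{s_i}y .$$
The coefficients add up to $\alpha_j$, and their absolute values add up to at most $2$. Since $B_j\subset B(x,L\ell_{s_i})$, Definition 2 and Lemma 3 place this sum within $(a+\sqrt2\tau_j)/16+2n^{-10}$ of $\alpha_ja$.

*Second sum.* Summation by parts gives nonnegative coefficients that add up to $\tau_j$. By (9), the sum equals $\tau_j(1+O(2^{-j/2}))$.

*Third sum.* We have $V_j=S_{2^j}$, and for $i<j$ the operator $V_i$ is a sum of $2^i$ increments $S_{t+1}-S_t$ with $2^j\le t<2^{j+1}$. So (7) gives $|V_ig(x')|\le C2^{i-j}\|g\|_{x',\lambda_j}$.

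Since $\alpha_ja+\tau_j\ge\gamma_j\ge n^{-1/2}$, these estimates combine to
$$F_{j+1}(x')\ge\tfrac34\gamma_j-C\tau_j\epsilon_j,\qquad\epsilon_j=2^{-j/2}+\sum_{i\le j}2^{i-j}\|h_i-1\|_{x',\lambda_j}.$$
We show by induction on $j$ that $C\tau_j\epsilon_j\le\gamma_j/4$. Let $\kappa$ be an integer to be chosen.

- If $j\le j_0+\kappa$, then $\epsilon_j\le C$ by (2), and $\tau_j\le2^{\kappa/2+1}a/L$.
- If $j>j_0+\kappa$, the terms with $i\le j_0$ contribute at most $C2^{-\kappa}$ to $\epsilon_j$. For $j_0<i\le j$, the induction hypothesis gives $h_i=1$ on $B_{j-1}$. This ball contains $B(x',(2^{1/q}-1)L\lambda_j/2)$. So (2) gives $\epsilon_j\le C(2^{-\kappa/2}+1/L)$.

Choosing $\kappa$ large, and then $L$ large, proves (10).

#### A.3.2 The Second Stage: Training Forever

Let $F=\sum_{i<J}V_ib_i$, with the operators $V_i$ of the case $j=J-1$. Then $\|F-F_J\|_\infty\le n^{-10}$. Since $\tau_{J-1}\ge1/\sqrt2$, (10) gives $F\ge\frac14$ on $B_{J-1}$. Hence
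$$\Phi=h(F)-1\quad\text{vanishes on }B(x,L\ell_T/2).$$

We check the norm condition of Lemma 4(c). Let $R\ge\ell_T$ and $\|b\|_\infty\le1$. For admissible $z$ with $|z|\ge1/T$, put $R'=2R\,\ell(z)/\ell_T$. By (S2), Lemma 4(a) and (2),
$$\|\chi_R\mathcal R_zb\|_{\ell_T}\le C\|\chi_{R'}\mathcal R_zb\|_{\ell(z)}\le C\,T|z|\,R^{d/2}.$$
The function $F$ is $S_{T/2}b_{J-1}$ plus fewer than $T/2$ terms $(S_{t+1}-S_t)b$ with $T/2\le t<T$. So (5) and (6) give $\|\chi_RF\|_{\ell_T}\le CR^{d/2}$, and (7) gives $\|F\|_\infty\le C$. Now $\chi_R\Phi=\chi_Rh(\chi_{2R}F)-\chi_R$, so (S2) and (S3) yield
$$\|\chi_R\Phi\|_{\ell_T}\le CR^{d/2}.$$

Let $t\ge LT$, and apply (5) to $\Phi$. Where $|z|<1/T$, Lemma 4(c) gives $|\mathcal R_z\Phi(x)|\le C/L$. Where $|z|\ge1/T$, Lemma 4(a) gives $|\mathcal R_z\Phi(x)|\le C$, and this part of the contour has total weight at most $Ce^{-L/5}$. Thus $|S_t\Phi(x)|\le C/L$.

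After $t$ steps of the last epoch, Lemma 3 expresses the output, up to $n^{-10}$, as $S_tb_J$ plus $T-1$ increments at times at least $t$. By (7), these increments contribute at most $C\sqrt{T/t}$. Also $b_J=1+\Phi+O(n^{-10})$ on the sample. With (9), we obtain
$$|f_{T-1+t}(x)-1|\le C\big(L^{-1/2}+T^{-1/2}+n^{-6}\big)\le\tfrac12$$
for $L$ and $n$ large. If $x$ is a training input, its final target is exactly $1$, and Lemma 3 gives $f_t(x)\to1$. ∎

### A.4 Proof of Theorem 3

Now $L$ is fixed. By Theorem 1 and Hoeffding's inequality, with probability at least $1-1/n$,
$$\|S_t(y-m)\|_\infty\le C\sigma_t\quad\text{for all }t\le T,\qquad\sigma_t=\sqrt{\frac{\log n}{n\ell_t^d}}\le\frac{\tau(t)}{C_0}.$$
The union bound runs over $t\le T\le n^2$ and a net of polynomial size. This suffices because these functions are $Cn^2$-Lipschitz.

Let $x$ satisfy (1). Put $a=m(x)$ and $t_x=\lceil C'r(x)^{-q}\rceil$ for a large constant $C'$. If the constant in (1) is large, then $L\tau(t_x)\le|a|$, and hence $t_x\le T$. For $t_x\le t\le T$ we have $\ell_t\le r(x)$. So Lemma 2(a) and Definition 3 give
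$$\|m-a\|_{x,\ell_t}^2\le C\sum_{i\ge0}2^{-2qi}\big(2^{i(d+2)}c_1^2a^2+\sigma_t^2\big)\le C(c_1^2a^2+\sigma_t^2).$$
Moving the center to $x'\in B(x,L\ell_t)$ increases the local norm by a factor of at most $(1+L)^q$. By (7) and (9),
$$|u_t(x')-a|\le C(1+L)^q(c_1|a|+\sigma_t)+C|a|\,t^{-1/2}.$$
For $c_1$ small and $C_0,C'$ large, this is at most $(|a|+\tau(t))/32$. So plain training settles on $m(x)$ at $x$, and Theorem 2 applies.

For (a), take a Lebesgue point of $m$ with $m(x)\ne0$. The inequality of Definition 3 holds for all small $R$. Its left side is bounded, so it holds for the remaining $R$ once $r$ is small. Thus $r(x)>0$ almost everywhere on $\{m\neq0\}$, and the measure of the points of this set violating (1) tends to zero.

For (b), the bound $R^\beta\le r^\beta(1+R/r)$ gives $r(x)\ge\min\{1,(c|m(x)|/H)^{1/\beta}\}$ on $E$. So (1) holds when $|m(x)|\ge\epsilon:=C_{\beta,H}(\Lambda^2/n)^{\beta/(2\beta+d)}$. The other points contribute at most $H\epsilon^{1+\gamma}$. ∎

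### A.5 Proof of Theorem 4

Put $\epsilon=n^{-1/(d+3)}$, and define $r$ by $nr^d=1/\epsilon$. We use two observations.

First, if $m\equiv a$ on $B(x,\delta)$ with $\delta\le1$, then $r(x)\ge c|a|\delta$. By Theorem 3, self-distillation is then correct at $x$ when
$$|a|=1\text{ and }\delta\ge C\ell_T,\qquad\text{or}\qquad|a|=\epsilon\text{ and }\delta\ge C(\Lambda^2\epsilon)^{1/d}. \tag{11}$$
Note that $\ell_T/r\le(\Lambda^2\epsilon)^{1/d}$.

Second, let $Z=z_0+\sum_iw_i\xi_i$, where the $\xi_i$ are independent, centered, bounded by $2$ and of variance at least $\frac12$. Then $\mathbb EZ^4\le C(\mathbb EZ^2)^2$. The Paley–Zygmund inequality, applied to $Z^2$ and to the negative part of $Z-z_0$, gives
$$\mathbb P(Z^2\ge\mathbb EZ^2/16)\ge c,\qquad\mathbb P(Z-z_0\le-c\|w\|_2)\ge c. \tag{12}$$

**Part (a).** Fix $x_0\in M$ and a small constant $\theta$. Place *islands*, which are balls of radius $\theta r$, at a maximal $r$-separated subset of $M\setminus B(x_0,2\theta)$. Let $m=-1$ on the islands, $m=\epsilon$ on $B(x_0,\theta)$, and $m=1$ elsewhere. By (11), the error of self-distillation is at most $C(\Lambda^2\epsilon)^{1/d}$. For plain training, $\operatorname{err}(u_0)=1$, and we split the other times into two ranges.

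*Short runs: $1\le t\le r^{-q}$.* There is a ball of fixed radius on which $S_t1\ge c$, with constants independent of $\theta$ and $t$. For $t$ larger than a constant, this is (9). For bounded $t$, the function $S_t1$ is $C$-Lipschitz. Its sample mean is at least $\frac1n1^TK_n1$, which is at least $1/\langle1,A1\rangle$ by the Cauchy–Schwarz inequality in the kernel norm. So such a ball exists in this case too.

Suppose $|x-x_0|\ge\sqrt\theta$ and $R\ge r$. Then $\mu(B(x,R)\cap\{m\ne1\})\le C\theta^{d/2}R^d$. Also $|y_i-1|\le4|m(x_i)-1|$ and $\ell_t\ge r$. So Lemma 2(a) and (7) give
$$|S_t(y-1)(x)|\le C\big(\theta^{d/4}+\sqrt{\epsilon\log n}\big).$$
For small $\theta$, the output $u_t$ is therefore positive on that ball outside $B(x_0,\sqrt\theta)$. It misclassifies the islands there, which have total mass at least $c\theta^d$.

*Long runs: $t>r^{-q}$.* Let $t_2=\lceil n^{1+3/d}\log^2n\rceil$. By Lemma 2(c), $\|S_ty-S_{t_2}y\|_\infty\le n^{-10}$ for $t\ge t_2$. So it suffices to treat $t\le t_2$.

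Put $R=(\log n)^{-2}$. By (2) and (7),
$$\sum_{|x_i-x|>R}|w_{t,i}(x)|\le C\max(1,t/T)^{1/2}(\ell_t/R)^{d/2+1}\le\epsilon .$$
Indeed, up to powers of $\log n$, the middle expression is at most $r^{d/2}\le\epsilon^{3/2}$ when $t\le T$. When $t>T$, it is at most $\sqrt{t_2}\,\ell_T^{d+3/2}$, which is $n^{-1/2}\le\epsilon^2$ up to such powers.

Apply (8) to $g=\chi_{C'r}$, for which $\|Ag\|_{L^2}\le C(C'r)^{-d/2-1}$. For a large constant $C'$ this gives $S_tg(x)\ge\frac12$. The support of $g$ contains at most $C/\epsilon$ inputs, so
$$\sum_{|x_i-x|\le R}w_{t,i}(x)^2\ge c\epsilon .$$
For $x\in B(x_0,\theta/2)$ we now have
$$u_t(x)=Z_t(x)+O(\epsilon),\qquad Z_t(x)=\sum_{|x_i-x|\le R}w_{t,i}(x)(y_i-\epsilon).$$
Given the inputs, (12) shows that $Z_t(x)\le-c\sqrt\epsilon$ with probability at least $c$. In that case $x$ is misclassified.

Partition $B(x_0,\theta/2)$ into the Voronoi cells of a maximal $R$-separated set. Each cell has mass at most $CR^d$. With a bounded number of colors, we can color the cells so that cells of one color depend on disjoint sets of labels. By Hoeffding's inequality within each color, the set $\{Z_t\le-c\sqrt\epsilon\}$ has mass at least $c\theta^d$, except with probability $C\exp(-c_\theta\log^2n)$. A union bound over $t\le t_2$ proves (a).

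**Part (b).** Pack a constant fraction of $M$ with disjoint balls $U$ of radius $\epsilon^{1/(2d)}$. Their number is of order $\epsilon^{-1/2}$. Pack a constant fraction of each $U$ with disjoint balls $Q$ of radius $r$. The *pieces* of $U$ are these balls and the remainder of $U$.

Independently, give each $U$ a uniform sign $\sigma_U$ and one of two equally likely types.

- *Noisy:* $m=\epsilon\sigma_U$ on $U$.
- *Fine:* independently on each piece, $m=\sigma_U$ with probability $\frac34$ and $m=-\sigma_U$ otherwise.

Set $m=1$ elsewhere. For every realization, (11) bounds the error of self-distillation by $C(\Lambda^2\sqrt\epsilon)^{1/d}$. The function $\rho$ reveals only the types.

Condition on the inputs and the types. Fix a linear rule and a point $x\in Q\subset U$. Let $w_Q$ and $w_U$ be the sums of the weights over $Q$ and $U$, and let $Y=\sum_{x_i\in U}w_i(x)y_i$. Reversing all signs in $U$ preserves the law and the value of $\tilde y(x)Y$. It negates the product of $\tilde y(x)$ with the contribution from outside $U$. So the error probability at $x$ is at least $\frac12\mathbb P(\tilde y(x)Y\le0)$, and we may take $\sigma_U=1$.

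Suppose $|w_U|\ge9|w_Q|$ and $U$ is fine. Then $Y=w_Q\tilde y(x)+Z$, where $Z$ is independent of $\tilde y(x)$ and $|\mathbb EZ|=|w_U-w_Q|/2\ge4|w_Q|$. By (12), $|Z|\ge|w_Q|$ with probability at least $c$. Given $Z$, the sign $\tilde y(x)$ opposes it with probability at least $\frac14$. Hence $\mathbb P(\tilde y(x)Y\le0)\ge c$.

Suppose $|w_U|<9|w_Q|$ and $U$ is noisy. Since $Q$ contains at most $C/\epsilon$ inputs,
$$|\mathbb EY|=\epsilon|w_U|\le C\sqrt\epsilon\,\Big(\sum_{x_i\in U}w_i(x)^2\Big)^{1/2}.$$
By (12), $\mathbb P(Y\le0)\ge c$.

Thus the weights assign to each such $x$ one type under which its error probability is at least $c$. The types are independent fair coins. By Hoeffding's inequality, the points that receive their assigned type have mass at least $c$, except with probability $\exp(-c\epsilon^{-1/2})$. A union bound makes this hold for every rule on the list. The chosen rule is determined by the inputs and the types, so its expected error is at least $c$. ∎
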